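# Robust Linear Estimation in Gaussian Noise Is Within a Constant Factor of Minimax Under Bounded Model Uncertainties

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a vector $\mathbf x$ of bounded weighted norm from $\mathbf y=(\mathbf H+\delta\mathbf H)\mathbf x+\mathbf w$, where $\delta\mathbf H$ is unknown and bounded in spectral norm, and $\mathbf w$ is Gaussian. Eldar, Ben-Tal, and Nemirovski showed that a semidefinite program yields the smallest worst-case mean-squared error (MSE) among *linear* estimators. We prove that their estimator is within a factor $11/2$ of the smallest worst-case MSE among *all* estimators, for all dimensions, matrices, and uncertainty levels.**

**The factor improves to $4$ in three cases: when the weighting is the identity, when the matrices of the problem are jointly diagonalizable, and when the optimal linear worst-case MSE is at most $1/16$ of that of the zero estimator.**

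**Finally, we show that for real data $4$ is the best possible constant in the first two cases. For unrestricted real models the best constant lies between $4$ and $11/2$, and we leave its value open.**

***Index Terms*—Minimax lower bounds, model uncertainty, nonlinear estimation, robust estimation.**

## I. Introduction

In many linear estimation problems the model matrix is known only approximately. A standard description of this situation is $\mathbf y=(\mathbf H+\delta\mathbf H)\mathbf x+\mathbf w$, where $\|\delta\mathbf H\|\le\rho$, $\mathbf x^*\mathbf T\mathbf x\le L^2$, and the noise has covariance $\mathbf C_w$. Eldar, Ben-Tal, and Nemirovski [1, Th. 2] proved that the linear estimator with the smallest worst-case MSE in this model can be computed by a semidefinite program (SDP). They also simplified the solution for jointly diagonalizable matrices, and multiple signals were treated in [2]. These results do not say how much a nonlinear estimator could gain.

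When $\mathbf H$ is known and the noise is Gaussian, the gain is limited. Pinsker [3] proved asymptotic optimality of linear estimators in diagonal problems. Donoho, Liu, and MacGibbon [4] bounded the ratio of the linear to the unrestricted minimax MSE by $1.25$ in such problems, and Donoho [5] obtained the same bound for linear functionals. Juditsky and Nemirovski [6], [7], [8, Ch. 4] removed the diagonality assumption and treated intersections of ellipsoids, up to logarithmic factors. For one ellipsoid, Pathak, Wainwright, and Xiao [9] determined the minimax risk within a factor $4$.

Less is known when $\mathbf H$ is uncertain. Optimal rates under random operator errors were derived in [10]. For bounded deterministic errors, the closest works are [6, Sec. 3.2] and [11]. They extend the design of robust estimators to wider classes of signal sets and perturbations, and give computable upper bounds on the risk. We know of no earlier constant-factor comparison of the estimator of [1] with all estimators when $\rho>0$. The difficulty is that the size of the disturbance $\delta\mathbf H\mathbf x$ depends on $\mathbf x$, so the set of possible signal–disturbance pairs is not convex.

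In this paper we make that comparison for Gaussian noise. Let $R_{\rm lin}$ be the optimal value of the SDP in [1], and let $R_{\rm opt}$ be the minimax MSE over all estimators. We prove that always
$$R_{\rm opt}\le R_{\rm lin}\le \tfrac{11}{2}R_{\rm opt}.$$
We also prove $R_{\rm lin}\le4R_{\rm opt}$ in each of the following cases:

1. $\mathbf T=\mathbf I$, with arbitrary $\mathbf H$ and $\mathbf C_w$;
2. $\mathbf H$, $\mathbf C_w$, and $\mathbf T$ are jointly diagonalizable;
3. $R_{\rm lin}\le L^2/(16\lambda_{\min}(\mathbf T))$, with arbitrary matrices.

For real data, the constant $4$ cannot be lowered in cases 1 and 2. Thus model uncertainty raises the worst ratio in diagonal problems from at most $1.25$ to exactly $4$.

Our lower bounds use the rectangular and one-dimensional subproblems of [4], [5], combined coordinatewise as in Assouad's method [12]. The duality between linear estimators and lower bounds, and the comparison of a signal set with an ellipsoid, appear in [3], [6]. The main new ingredient is geometric. We enclose the nonconvex set in an ellipsoid and halve it. The halved ellipsoid is still too large to be translated into the set, but the sections needed by the duality argument can be, each with its own translation.

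Section II formulates the problem, and Section III develops the lower-bound tools. Section IV treats $\mathbf T=\mathbf I$, Section V arbitrary weightings, and Section VI jointly diagonalizable matrices. Section VII gives the example showing that the constant $4$ is sharp.

## II. Minimax MSE Estimation Over All Estimators

Vectors and matrices are written in boldface and are real unless stated otherwise. We write $(\cdot)^*$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the singular values. The coordinate vectors are $\mathbf e_i$, $\|\mathbf x\|_{\mathbf T}^2=\mathbf x^*\mathbf T\mathbf x$, and $t_+=\max(t,0)$.

We observe
$$\mathbf y=(\mathbf H+\delta\mathbf H)\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf C_w),\tag{1}$$
where $\mathbf H$ is $n\times m$ and $\mathbf C_w\succ0$. Let $\mathbf T\succ0$, $L>0$, and $\rho\ge0$. We allow the quantity of interest to be $\mathbf B\mathbf x$ for an $m\times m$ matrix $\mathbf B$. The worst-case MSE of an estimator $\hat{\mathbf x}$ is
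$$\sup_{\|\mathbf x\|_{\mathbf T}\le L,\ \|\delta\mathbf H\|\le\rho}E\|\hat{\mathbf x}(\mathbf y)-\mathbf B\mathbf x\|^2.\tag{2}$$
Its infimum over linear estimators is $R_{\rm lin}$, and its infimum over all measurable estimators is $R_{\rm opt}$. In the setting of [1], $\mathbf B=\mathbf I$ and the SDP estimator attains $R_{\rm lin}$. To bound its risk, it suffices to exhibit one good linear estimator.

We first normalize the problem. Let $R_0=L^2/\lambda_{\min}(\mathbf T)$, which for $\mathbf B=\mathbf I$ is the worst-case MSE of the zero estimator. Divide $\mathbf x$ by $\sqrt{R_0}$, multiply $\mathbf H$ and $\rho$ by $\sqrt{R_0}$, and divide $\mathbf T$ by $\lambda_{\min}(\mathbf T)$. This divides both risks by $R_0$. In the proofs we may therefore assume
$$L=1,\qquad \mathbf T\succeq\mathbf I,\qquad \mathbf T\mathbf e=\mathbf e\ \text{ for a unit vector }\mathbf e,\tag{3}$$
and we write $q=R_{\rm opt}$.

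For fixed $\mathbf x$, the possible values of $\delta\mathbf H\mathbf x$ are exactly the vectors $\rho\mathbf v$ with $\|\mathbf v\|\le\|\mathbf x\|$. Put
$$\mathbf z=(\mathbf x,\mathbf v),\qquad \mathbf A=\mathbf C_w^{-1/2}[\,\mathbf H\ \ \rho\mathbf I\,],\qquad \mathbf K=[\,\mathbf B\ \ \mathbf 0\,].$$
After whitening, we observe $\mathbf A\mathbf z$ in standard Gaussian noise and estimate $\mathbf K\mathbf z$, where $\mathbf z$ belongs to
$$\mathcal Z=\{(\mathbf x,\mathbf v):\ \|\mathbf x\|_{\mathbf T}\le1,\ \|\mathbf v\|\le\|\mathbf x\|\}.\tag{4}$$
A matrix $\mathbf G$ applied to the whitened data has worst-case MSE
$$\max_{\mathbf z\in\mathcal Z}\|(\mathbf K-\mathbf G\mathbf A)\mathbf z\|^2+\|\mathbf G\|_F^2.\tag{5}$$

We will use the two quadratic forms
$$Q_0(\mathbf z)=2\left(\|\mathbf x\|_{\mathbf T}^2+\|\mathbf v\|^2\right),\qquad P(\mathbf z)=\mathbf x^*(\mathbf T-\mathbf I)\mathbf x+\|\mathbf v\|^2.$$
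By (3) and (4),
$$Q_0(\mathbf z)\le4,\qquad P(\mathbf z)\le1\qquad\text{for all }\mathbf z\in\mathcal Z.\tag{6}$$
We say that a set *fits* if some translate of it is contained in $\mathcal Z$.

The upper bounds below also hold for complex data with circular Gaussian noise. To see this, identify $\mathbb C^m$ with $\mathbb R^{2m}$. The set (4) is unchanged, and the hypotheses of the theorems are preserved. The problem is invariant under multiplication by $i$, and (5) is convex in $\mathbf G$. Hence a real-linear estimator $G$ can be replaced by the complex-linear estimator $\mathbf y\mapsto(G(\mathbf y)-iG(i\mathbf y))/2$ at no cost. We claim sharpness only for real data.

## III. Linear Estimators From Lower Bounds

In this section we show that sets which fit give rise to linear estimators whose risk is controlled by $q$. Throughout the paper,
$$\kappa=3/2.$$
We begin with a scalar bound, which is deduced from [4] in the Appendix.

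*Lemma 1:* For every $a\ge0$ there is a prior for $\xi$ on $[-1,1]$ under which every estimator of $\xi$ based on an observation $\mathcal N(\sqrt a\,\xi,1)$ has MSE at least $1/(1+\kappa a)$.

The next lemma adds such bounds over the edges of a box. Only the directions in which the error is measured need to be orthogonal.

*Lemma 2:* Let $\mathbf u_i\in\mathbb R^m$ be orthonormal, let $\mathbf g_i\in\mathbb R^{m+n}$, and let $d_i>0$. If the box $\{\sum_i\xi_i\mathbf g_i/d_i:|\xi_i|\le1\}$ fits, then
$$\Big(\sum_i\mathbf u_i^*\mathbf K\mathbf g_i\Big)^2\le q\Big(\sum_id_i^2+\kappa\sum_i\|\mathbf A\mathbf g_i\|^2\Big).\tag{7}$$

*Proof:* Let $\mathbf z_0$ translate the box into $\mathcal Z$, and put $\mathbf f_i=\mathbf g_i/d_i$. Draw the $\xi_i$ independently from the priors of Lemma 1 with $a=\|\mathbf A\mathbf f_i\|^2$, and let $\mathbf z=\mathbf z_0+\sum_i\xi_i\mathbf f_i$. The worst-case MSE of any estimator is at least
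$$\sum_iE\big(\mathbf u_i^*(\hat{\mathbf x}-\mathbf K\mathbf z)\big)^2.$$

In the $i$th term, condition on all $\xi_j$ with $j\ne i$. Up to known additive terms, the target is then $\xi_i\mathbf u_i^*\mathbf K\mathbf f_i$, and the observation is $\xi_i\mathbf A\mathbf f_i$ plus standard Gaussian noise. Only the component along $\mathbf A\mathbf f_i$ carries information. Lemma 1 therefore gives
$$q\ge\sum_i\frac{(\mathbf u_i^*\mathbf K\mathbf f_i)^2}{1+\kappa\|\mathbf A\mathbf f_i\|^2}=\sum_i\frac{(\mathbf u_i^*\mathbf K\mathbf g_i)^2}{d_i^2+\kappa\|\mathbf A\mathbf g_i\|^2},$$
and (7) follows from the Cauchy–Schwarz inequality. □

To pass from (7) to an estimator, we use a standard form of the Hahn–Banach theorem.

*Lemma 3:* Let $U,V$ be linear maps from a vector space into finite-dimensional normed spaces, and let $c\ge0$, $\nu>0$. Suppose that a linear functional $\ell$ satisfies $\ell(z)^2\le c(\|Uz\|^2+\nu\|Vz\|^2)$ for all $z$. Then $\ell=\phi\circ U+\psi\circ V$ for linear functionals whose dual norms satisfy $\|\phi\|^2+\|\psi\|^2/\nu\le c$.

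Indeed, $\ell$ is well defined on the subspace of pairs $(Uz,Vz)$. It extends, without increase of norm, to the product space with norm $(\|\cdot\|^2+\nu\|\cdot\|^2)^{1/2}$.

*Proposition 1:* Let $Q$ be a positive definite quadratic form on a subspace $\mathcal L\subseteq\mathbb R^{m+n}$. Suppose that $\{\mathbf z\in\mathcal L':Q(\mathbf z)\le1\}$ fits for every subspace $\mathcal L'\subseteq\mathcal L$ of dimension at most $m$. Then there are a matrix $\mathbf G$ and $\tau\ge0$ such that
$$\|(\mathbf K-\mathbf G\mathbf A)\mathbf z\|^2\le\tau Q(\mathbf z)\quad(\mathbf z\in\mathcal L),\qquad \tau+\|\mathbf G\|_F^2/\kappa\le q.\tag{8}$$

*Proof:* Let the columns of $\mathbf J$ be a $Q$-orthonormal basis of $\mathcal L$. Take any nonzero $(\dim\mathcal L)\times m$ matrix $\mathbf F$, with singular value decomposition $\mathbf F=\sum_is_i\mathbf b_i\mathbf u_i^*$, $s_i>0$. The sum has at most $m$ terms. Put $\mathbf g_i=s_i\mathbf J\mathbf b_i$ and $d_i^2=s_i\|\mathbf F\|_1$. For $|\xi_i|\le1$,
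$$Q\Big(\sum_i\xi_i\mathbf g_i/d_i\Big)=\sum_i\xi_i^2s_i/\|\mathbf F\|_1\le1.$$
Thus the box fits, and Lemma 2 gives
$$\big(\mathrm{Tr}(\mathbf K\mathbf J\mathbf F)\big)^2\le q\big(\|\mathbf F\|_1^2+\kappa\|\mathbf A\mathbf J\mathbf F\|_F^2\big).$$

The spectral norm is dual to $\|\cdot\|_1$. By Lemma 3 there are $\mathbf M,\mathbf G$ with $\|\mathbf M\|^2+\|\mathbf G\|_F^2/\kappa\le q$ such that
$$\mathrm{Tr}(\mathbf K\mathbf J\mathbf F)=\mathrm{Tr}(\mathbf M\mathbf F)+\mathrm{Tr}(\mathbf G\mathbf A\mathbf J\mathbf F)\qquad\text{for all }\mathbf F.$$
Hence $\mathbf M=(\mathbf K-\mathbf G\mathbf A)\mathbf J$, and (8) holds with $\tau=\|\mathbf M\|^2$. □

## IV. Minimax Bound for $\mathbf T=\mathbf I$

If the ellipsoid $\{Q_0\le1\}$ fitted, then (5), (6), and (8) would give the factor $4$. This already fails for $m=n=1$. There $\mathcal Z$ consists of two triangles of inradius $\sqrt2-1$, while the ellipsoid is a disc of radius $1/\sqrt2$. However, Proposition 1 requires only sections of dimension $m$.

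*Lemma 4:* If $\mathbf T=\mathbf I$, then every section of $\{Q_0\le1\}$ by a subspace of dimension at most $m$ fits.

*Proof:* We may enlarge the subspace to dimension $m$. Choosing an orthonormal basis, we write the section as
$$\{(\mathbf X\boldsymbol\eta,\mathbf V\boldsymbol\eta):\|\boldsymbol\eta\|^2\le1/2\},\qquad \mathbf X^*\mathbf X+\mathbf V^*\mathbf V=\mathbf I,$$
where $\mathbf X$ is $m\times m$. Let $c$ be the smallest singular value of $\mathbf X$, and let $s=\sqrt{1-c^2}$. Then $\|\mathbf X\boldsymbol\eta\|\ge c\|\boldsymbol\eta\|$ and $\|\mathbf V\boldsymbol\eta\|\le s\|\boldsymbol\eta\|$. If $s\le c$, the section is already contained in $\mathcal Z$.

Suppose that $s>c$. Because $\mathbf X$ is square, there are unit vectors $\mathbf a,\mathbf u$ with $\mathbf X\mathbf a=c\mathbf u$ and $\mathbf X^*\mathbf u=c\mathbf a$, even if $c=0$. The unit vector $\mathbf g=\mathbf V\mathbf a/s$ satisfies $\mathbf V^*\mathbf g=s\mathbf a$. Translate the section by $(s\mathbf u,c\mathbf g)/\sqrt2$. With $\lambda=\mathbf a^*\boldsymbol\eta$, a translated point $(\mathbf x,\mathbf v)$ satisfies
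$$\begin{aligned}\|\mathbf x\|^2&=\|\mathbf X\boldsymbol\eta\|^2+\sqrt2\,cs\lambda+s^2/2,\\ \|\mathbf v\|^2&=\|\mathbf V\boldsymbol\eta\|^2+\sqrt2\,cs\lambda+c^2/2.\end{aligned}$$
The linear terms agree, so
$$\|\mathbf x\|^2-\|\mathbf v\|^2\ge(s^2-c^2)\big(1/2-\|\boldsymbol\eta\|^2\big)\ge0.$$
Also, $\|\mathbf V\boldsymbol\eta\|\ge|\mathbf g^*\mathbf V\boldsymbol\eta|=s|\lambda|$, so that $\|\mathbf X\boldsymbol\eta\|^2\le1/2-s^2\lambda^2$. Therefore
$$\|\mathbf x\|^2\le1-(s\lambda-c/\sqrt2)^2\le1,$$
and $(\mathbf x,\mathbf v)\in\mathcal Z$. □

We can now apply Proposition 1 with $Q=Q_0$ and $\mathcal L=\mathbb R^{m+n}$. By (5) and (6), the resulting estimator has worst-case MSE at most $4\tau+\|\mathbf G\|_F^2$. Since $\kappa\le4$, this is at most $4q$. We have proved the following theorem.

*Theorem 1:* In the Gaussian model (1), let $\mathbf T=\mathbf I$. Then, for all $\mathbf H$, $\mathbf C_w$, $\mathbf B$, $L$, and $\rho$,
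$$R_{\rm opt}\le R_{\rm lin}\le4R_{\rm opt}.$$

Since $\mathbf B$ is arbitrary, the substitution $\mathbf x'=\mathbf T^{1/2}\mathbf x$ gives the same bound for every $\mathbf T$ if the uncertainty is instead specified by $\|\delta\mathbf H\,\mathbf T^{-1/2}\|\le\rho$.

## V. Minimax Bounds for an Arbitrary Weighting

We return to the constraint $\|\delta\mathbf H\|\le\rho$. For general $\mathbf T$, the direction $\mathbf u$ in Lemma 4 may have a large weighted norm. We therefore translate along the vector $\mathbf e$ of (3).

### A. A Bound for All Models

Two kinds of sections of $\{Q_0\le1\}$ fit. The first is the section by the hyperplane
$$\mathcal H=\{(\mathbf x,\mathbf v):\mathbf e^*\mathbf x=0\}.$$
Its points satisfy
$$\|\mathbf x+\mathbf e/\sqrt2\|_{\mathbf T}^2=\|\mathbf x\|_{\mathbf T}^2+\tfrac12\le1,\qquad \|\mathbf x+\mathbf e/\sqrt2\|^2\ge\tfrac12\ge\|\mathbf v\|^2.$$

The second is any segment $[-\mathbf z,\mathbf z]$ with $Q_0(\mathbf z)\le1$. Here $\|\mathbf x\|_{\mathbf T}+\|\mathbf v\|\le1$. If $\|\mathbf v\|\le\|\mathbf x\|$, no translation is needed. Otherwise put $r=\|\mathbf v\|$ and $s=\mathbf e^*\mathbf x$, so that $|s|<r$, and translate by $(r\mathbf e,s\mathbf v/r)$. For $|\xi|\le1$ we have $\|r\mathbf e+\xi\mathbf x\|_{\mathbf T}\le1$ and
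$$(r+\xi s)^2-(s+\xi r)^2=(r^2-s^2)(1-\xi^2)\ge0.\tag{9}$$
Hence $\|s\mathbf v/r+\xi\mathbf v\|=|s+\xi r|\le|r+\xi s|\le\|r\mathbf e+\xi\mathbf x\|$, and the segment fits.

Apply Lemma 2 to such a segment, with $d_1=1$ and $\mathbf u_1$ parallel to $\mathbf K\mathbf z$. By homogeneity,
$$\|\mathbf K\mathbf z\|^2\le q\big(Q_0(\mathbf z)+\kappa\|\mathbf A\mathbf z\|^2\big)\qquad\text{for all }\mathbf z.\tag{10}$$
In particular, $q>0$ unless $\mathbf B=\mathbf 0$, in which case both risks vanish. Rescaling $\mathbf B$, we assume $q=1$ for the rest of this subsection.

Proposition 1 on $\mathcal H$ gives a matrix $\mathbf G_1$ and numbers $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$ such that, with $\mathbf M=\mathbf K-\mathbf G_1\mathbf A$,
$$\|\mathbf M\mathbf z\|^2\le\alpha^2Q_0(\mathbf z)\quad(\mathbf z\in\mathcal H),\qquad\|\mathbf G_1\|_F^2\le\kappa\beta^2.$$
The vector $(\mathbf e,\mathbf 0)$ is $Q_0$-orthogonal to $\mathcal H$. Choose a unit vector $\mathbf u$ whose span contains $\mathbf M(\mathbf e,\mathbf 0)$, and let $\boldsymbol\Pi=\mathbf I-\mathbf u\mathbf u^*$. Then
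$$\|\boldsymbol\Pi\mathbf M\mathbf z\|^2\le\alpha^2Q_0(\mathbf z)\qquad\text{for all }\mathbf z.\tag{11}$$
It remains to estimate the single component $\mathbf u^*\mathbf K\mathbf z$. This is a one-row completion problem, in the spirit of [13].

Fix $\mathbf z$ with $Q_0(\mathbf z)=1$, and put $b=\sqrt\kappa\|\mathbf A\mathbf z\|$ and $p=\|\boldsymbol\Pi\mathbf M\mathbf z\|\le\alpha$. Since $\|\mathbf G_1\mathbf A\mathbf z\|\le\beta b$, we have $\|\boldsymbol\Pi\mathbf K\mathbf z\|\ge(p-\beta b)_+$. The function $p^2-(p-\beta b)_+^2$ is nondecreasing in $p\ge0$. Thus (10) gives
$$(\mathbf u^*\mathbf K\mathbf z)^2+p^2\le\alpha^2+1+b^2-(\alpha-\beta b)_+^2.\tag{12}$$
Let $\Lambda=4\beta^2+\kappa\alpha^2$, so that $\Lambda\ge\kappa$. We claim that
$$1+b^2-(\alpha-\beta b)_+^2\le\Lambda\big(1/4+b^2/\kappa\big).\tag{13}$$
If $\beta b\le\alpha$, the left side equals $(\beta+\alpha b)^2$, and (13) is the Cauchy–Schwarz inequality. Beyond $b=\alpha/\beta$, the left side has slope $1$ as a function of $b^2$, while the right side has slope $\Lambda/\kappa\ge1$. This proves (13).

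Define
$$D(\mathbf z)=(\alpha^2+\Lambda/4)Q_0(\mathbf z)-\|\boldsymbol\Pi\mathbf M\mathbf z\|^2,$$
which is positive definite by (11). By (12), (13), and homogeneity,
$$(\mathbf u^*\mathbf K\mathbf z)^2\le D(\mathbf z)+\Lambda\|\mathbf A\mathbf z\|^2\qquad\text{for all }\mathbf z.$$
Lemma 3 now yields a vector $\mathbf g$ and $\theta\in[0,1]$ with
$$(\mathbf u^*\mathbf K\mathbf z-\mathbf g^*\mathbf A\mathbf z)^2\le(1-\theta)D(\mathbf z),\qquad\|\mathbf g\|^2=\theta\Lambda.$$
Set $\mathbf G=\boldsymbol\Pi\mathbf G_1+\mathbf u\mathbf g^*$. Then $\|\mathbf G\|_F^2\le\kappa\beta^2+\theta\Lambda$, and by (11),
$$\begin{aligned}\|(\mathbf K-\mathbf G\mathbf A)\mathbf z\|^2&\le\theta\|\boldsymbol\Pi\mathbf M\mathbf z\|^2+(1-\theta)(\alpha^2+\Lambda/4)Q_0(\mathbf z)\\&\le\big(\alpha^2+(1-\theta)\Lambda/4\big)Q_0(\mathbf z).\end{aligned}$$
By (5) and (6), the worst-case MSE of $\mathbf G$ is at most
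$$4\alpha^2+\kappa\beta^2+\Lambda=4+\kappa=11/2.\tag{14}$$

### B. Models in Which Accurate Estimation Is Possible

Now let $\mathbf B=\mathbf I$, and suppose that $R_{\rm lin}\le1/16$ in the normalization (3). We show that $R_{\rm lin}\le4q$. This is immediate if $q\ge1/64$, so assume $q<1/64$.

The whole ellipsoid $\{3P(\mathbf z)+9\|\mathbf x\|^2\le1\}$ fits, with translation $(2\mathbf e/3,\mathbf 0)$. Indeed, writing $r=\|\mathbf x\|$, its points satisfy $P(\mathbf z)\le1/3-3r^2$. Consequently,
$$\begin{aligned}\|\mathbf x+2\mathbf e/3\|_{\mathbf T}^2&\le\tfrac13-3r^2+(\tfrac23+r)^2=1-2(r-\tfrac13)^2,\\ \|\mathbf x+2\mathbf e/3\|^2-\|\mathbf v\|^2&\ge(\tfrac23-r)^2-\tfrac13+3r^2=(2r-\tfrac13)^2.\end{aligned}$$

Let $\mathbf G,\tau$ be given by Proposition 1 for this ellipsoid. Write $P(\mathbf z)=\|\mathbf S\mathbf z\|^2$ and $b=3\sqrt\tau\le3/8$. The bias bound (8) says that $\mathbf x-\mathbf G\mathbf A\mathbf z$ is the image of $(\sqrt{3\tau}\,\mathbf S\mathbf z,b\mathbf x)$ under a linear contraction. Thus
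$$\mathbf x-\mathbf G\mathbf A\mathbf z=\sqrt{3\tau}\,\mathbf W_1\mathbf S\mathbf z+b\mathbf W_2\mathbf x,\qquad\mathbf W_1\mathbf W_1^*+\mathbf W_2\mathbf W_2^*\preceq\mathbf I.$$
With $\boldsymbol\Phi=(\mathbf I-b\mathbf W_2)^{-1}$, we obtain
$$\mathbf x-\boldsymbol\Phi\mathbf G\mathbf A\mathbf z=\sqrt{3\tau}\,\boldsymbol\Phi\mathbf W_1\mathbf S\mathbf z,\qquad\|\boldsymbol\Phi\|\le8/5.$$
Moreover,
$$\begin{aligned}(\mathbf I-b\mathbf W_2)(\mathbf I-b\mathbf W_2)^*&=(1-b^2)(\mathbf I-\mathbf W_2\mathbf W_2^*)+(b\mathbf I-\mathbf W_2)(b\mathbf I-\mathbf W_2)^*\\&\succeq(1-b^2)\mathbf W_1\mathbf W_1^*,\end{aligned}$$
so $\|\boldsymbol\Phi\mathbf W_1\|^2\le1/(1-b^2)\le64/55$. Since $P\le1$ on $\mathcal Z$, the estimator $\boldsymbol\Phi\mathbf G$ has worst-case MSE at most
$$\tfrac{192}{55}\tau+\tfrac{64}{25}\|\mathbf G\|_F^2\le4\big(\tau+\|\mathbf G\|_F^2/\kappa\big)\le4q.\tag{15}$$

Undoing the normalizations in (14) and (15) gives the next theorem.

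*Theorem 2:* In the Gaussian model (1), for all $\mathbf H$, $\mathbf C_w$, $\mathbf T$, $\mathbf B$, $L$, and $\rho$,
$$R_{\rm opt}\le R_{\rm lin}\le\tfrac{11}{2}R_{\rm opt}.$$
If in addition $\mathbf B=\mathbf I$ and $R_{\rm lin}\le L^2/(16\lambda_{\min}(\mathbf T))$, then $R_{\rm lin}\le4R_{\rm opt}$.

The additional condition can be checked directly from the optimal value of the SDP in [1].

## VI. Minimax Bound for Jointly Diagonalizable Matrices

We next consider the setting of [1, Sec. V]. Here the factor $4$ holds at every level of accuracy and for every spectrum of $\mathbf T$.

*Theorem 3:* In the Gaussian model (1), let $n\ge m$ and $\mathbf B=\mathbf I$. Suppose that $\mathbf U^*\mathbf H\mathbf V$, $\mathbf U^*\mathbf C_w\mathbf U$, and $\mathbf V^*\mathbf T\mathbf V$ are diagonal for some orthogonal matrices $\mathbf U,\mathbf V$. Then, for all $L$ and $\rho$,
$$R_{\rm opt}\le R_{\rm lin}\le4R_{\rm opt}.$$

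*Proof:* After rotating and reordering coordinates, we may assume that $\mathbf H$, $\mathbf C_w$, and $\mathbf T$ are diagonal, with entries $h_i$, $\sigma_i^2$, and $t_i\ge t_1=1$. The zero estimator shows that $R_{\rm lin}\le1$, which settles the case $q\ge1/4$. By (10) we have $q>0$, so we may assume
$$\eta:=2\sqrt q\in(0,1).$$

For arbitrary real pairs $(x_i,v_i)$, $1\le i\le m$, define
$$p_i=\sqrt{(t_i-1)x_i^2+v_i^2},\qquad a_i=(h_ix_i+\rho v_i)^2/\sigma_i^2,$$
and let $p=\sum_ip_i$ and $a=\sum_ia_i$. The key inequality is
$$\Big(\sum_ix_i\Big)^2\le4q\,(p^2+a).\tag{16}$$
We proceed in three steps. We construct two boxes that fit, deduce (16) from them, and then convert (16) into an estimator.

*Step 1: Two boxes.* Changing the sign of a pair does not affect $p$ or $a$. We may therefore assume $x_i\ge0$, and we discard all pairs equal to $(0,0)$. Let
$$\mathcal J=\{i\ge2:|v_i|>x_i\},$$
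and let $\mathcal I$ contain the remaining indices. A subscript $\mathcal I$ or $\mathcal J$ denotes summation over that set. We apply Lemma 2 to each nonempty set, with $\mathbf u_i=\mathbf e_i$ and $\mathbf g_i=(x_i\mathbf e_i,v_i\mathbf e_i)$.

On $\mathcal J$, take $d_i^2=p_ip_{\mathcal J}$. Translate the box by $(r\mathbf e_1,\mathbf 0)$, where
$$r^2=\sum_{i\in\mathcal J}(v_i^2-x_i^2)/d_i^2.$$
Every term in this sum is positive and $1\notin\mathcal J$. Hence each translated point satisfies $\|\mathbf v\|\le\|\mathbf x\|$. Its squared weighted norm is at most
$$r^2+\sum_{i\in\mathcal J}t_ix_i^2/d_i^2=\sum_{i\in\mathcal J}p_i^2/d_i^2=1.$$
Thus the box fits. Since also $x_i<|v_i|\le p_i$ on $\mathcal J$, we obtain
$$x_{\mathcal J}^2\le q\,(p_{\mathcal J}^2+\kappa a_{\mathcal J}),\qquad x_{\mathcal J}\le p_{\mathcal J}.\tag{17}$$

On $\mathcal I$, put $\gamma_i=p_i+x_i$ and $d_i^2=\gamma_i\gamma_{\mathcal I}$. Note that $t_ix_i^2\le\gamma_i^2$, and that $|v_i|\le x_i$ for all $i\in\mathcal I$ except possibly $i=1$. If $|v_1|\le x_1$, we do not translate. If $|v_1|>x_1$, we translate the box by
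$$\big(|v_1|\mathbf e_1,\ \mathrm{sgn}(v_1)x_1\mathbf e_1\big)/d_1.$$
By (9), the first coordinate of $\mathbf v$ is then no larger in magnitude than that of $\mathbf x$. The latter is at most $\gamma_1/d_1$, because $p_1=|v_1|$. In either case, every point of the resulting box satisfies $\|\mathbf v\|\le\|\mathbf x\|$ and $\|\mathbf x\|_{\mathbf T}^2\le\sum_{i\in\mathcal I}\gamma_i^2/d_i^2=1$. Hence
$$x_{\mathcal I}^2\le q\big((p_{\mathcal I}+x_{\mathcal I})^2+\kappa a_{\mathcal I}\big).\tag{18}$$
Both (17) and (18) hold trivially for an empty index set.

*Step 2: Proof of (16).* Put $\alpha=x_{\mathcal I}/\eta$ and $\beta=x_{\mathcal J}/\eta$. From (17) and (18),
$$\kappa a\ge4\alpha^2+4\beta^2-(p_{\mathcal I}+\eta\alpha)^2-p_{\mathcal J}^2,\qquad p_{\mathcal J}\ge\eta\beta.\tag{19}$$
We must show that $a\ge(\alpha+\beta)^2-p^2$. We may assume $\delta:=\alpha+\beta-p>0$.

If $\alpha\le\beta$, then $\eta\alpha\le p_{\mathcal J}$, so both subtracted squares in (19) are at most $p^2$. Thus $\kappa a\ge2\big((\alpha+\beta)^2-p^2\big)$, which suffices because $\kappa\le2$.

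If $\alpha>\beta$, put $c=p+\alpha-\beta=2\alpha-\delta$. We claim that
$$(p_{\mathcal I}+\eta\alpha)^2+p_{\mathcal J}^2\le c^2+\beta^2.\tag{20}$$
For $p_{\mathcal J}\le\beta$, this follows from $p_{\mathcal I}+\eta\alpha\le p+\eta(\alpha-\beta)\le c$. For $p_{\mathcal J}>\beta$, it follows from $\eta<1$ and the identity
$$(p_{\mathcal I}+\alpha)^2+p_{\mathcal J}^2=c^2+\beta^2-2(p_{\mathcal J}-\beta)(p_{\mathcal I}+\alpha-\beta).$$
By (19) and (20), $a\ge\frac23(4\alpha\delta-\delta^2+3\beta^2)$. Since $(\alpha+\beta)^2-p^2=2(\alpha+\beta)\delta-\delta^2$, we conclude that
$$\begin{aligned}a-\big((\alpha+\beta)^2-p^2\big)&\ge\tfrac13\big(2\alpha\delta+\delta^2-6\beta\delta+6\beta^2\big)\\&\ge\tfrac13\big((\delta-2\beta)^2+2\beta^2\big)\ge0.\end{aligned}$$
This proves (16).

*Step 3: The estimator.* Apply Lemma 3 to (16). The quantity $p$ is a sum of Euclidean norms of two-dimensional vectors, and the dual of this norm is the maximum of the Euclidean norms. We obtain $\mathbf m_i\in\mathbb R^2$ and $k_i\in\mathbb R$ with
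$$\max_i\|\mathbf m_i\|^2+\sum_ik_i^2\le4q$$
such that, for every $i$ and all $(x_i,v_i)$,
$$x_i-k_i(h_ix_i+\rho v_i)/\sigma_i=\mathbf m_i^*\big(\sqrt{t_i-1}\,x_i,\ v_i\big).$$
The estimator $\hat x_i=k_iy_i/\sigma_i$ therefore has variance $\sum_ik_i^2$ and squared bias at most $\max_i\|\mathbf m_i\|^2P(\mathbf z)$. By (6), its worst-case MSE is at most $4q$. □

## VII. Example

We now show that an estimator using only one bit of the data can beat every linear estimator by a factor approaching $4$. Fix $n\ge m\ge1$ and $\rho,\varepsilon\in(0,1)$, and take
$$\mathbf H=\begin{bmatrix}\mathbf I\\\mathbf 0\end{bmatrix},\quad\mathbf C_w=\sigma^2\mathbf I,\quad\mathbf T=\mathrm{diag}(1,\varepsilon^{-2},\ldots,\varepsilon^{-2}),\quad L=1,\quad\mathbf B=\mathbf I.$$

Consider a linear estimator, and let $g$ be the coefficient of $y_1$ in $\hat x_1$. At $\mathbf x=\mathbf e_1$ and $\delta\mathbf H=\pm\rho\,\mathbf e_1\mathbf e_1^*$, the mean of $x_1-\hat x_1$ is $b_\pm=1-g(1\pm\rho)$. Since
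$$(1+\rho)b_--(1-\rho)b_+=2\rho,$$
one of $|b_+|,|b_-|$ is at least $\rho$. Hence
$$R_{\rm lin}\ge\rho^2.\tag{21}$$

Now consider $\hat{\mathbf x}=\frac12\,\mathrm{sgn}(y_1)\,\mathbf e_1$. Every feasible $\mathbf x$ has $|x_1|\le1$, and its remaining coordinates have total norm at most $\varepsilon$. They contribute at most $\varepsilon^2$ to the MSE.

If $x_1=0$, or if $y_1$ has the sign of $x_1$, the squared error in the first coordinate is $(|x_1|-\frac12)^2\le\frac14$. A wrong sign increases it by $2|x_1|$. Since $y_1=x_1+\rho v_1+w_1$ with $|v_1|\le|x_1|+\varepsilon$, a wrong sign requires
$$|w_1|+\varepsilon\ge(1-\rho)|x_1|.$$
By Markov's inequality, this has probability at most $(\sigma+\varepsilon)/((1-\rho)|x_1|)$. Therefore
$$R_{\rm opt}\le\frac14+\varepsilon^2+\frac{2(\sigma+\varepsilon)}{1-\rho}.\tag{22}$$

For instance, $\rho=0.99$ and $\sigma=\varepsilon=10^{-5}$ give $R_{\rm lin}/R_{\rm opt}>3.85$. Letting $\sigma,\varepsilon\to0$ and then $\rho\to1$, the ratio of the bounds (21) and (22) tends to $4$. The example is diagonal, and for $m=1$ it has $\mathbf T=\mathbf I$. Together with Theorems 1–3, this gives our final result.

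*Theorem 4:* For real data and $\mathbf B=\mathbf I$ in the Gaussian model (1), the supremum of $R_{\rm lin}/R_{\rm opt}$

1. equals $4$ over jointly diagonalizable models, for each fixed $n\ge m\ge1$;
2. equals $4$ over models with $\mathbf T=\mathbf I$, when the dimensions are allowed to vary;
3. lies in $[4,11/2]$ over all models.

We have not determined the exact value in part 3.

In [1] the noise is specified only through its mean and covariance. Theorems 1–4 remain true if the supremum in (2) is also taken over all zero-mean noise distributions with covariance $\mathbf C_w$. This change leaves $R_{\rm lin}$ unchanged and can only increase $R_{\rm opt}$, while the proof of (22) uses only the second moment of $w_1$.

## Appendix: Proof of Lemma 1

We use the following result on the bounded normal mean problem [4]. For $t>0$, the minimax MSE for estimating $\theta\in[-t,t]$ from an observation $\mathcal N(\theta,1)$ is at least
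$$\frac45\cdot\frac{t^2}{1+t^2},$$
and it equals the Bayes risk of a least favorable prior on $[-t,t]$.

For $a\ge1$, take $t=\sqrt a$ and $\xi=\theta/\sqrt a$. The resulting Bayes risk is at least
$$\frac{4}{5(1+a)}\ge\frac1{1+3a/2}.$$

For $0\le a\le1$, let $\xi=\pm1$ with equal probabilities. Let $f_\pm$ be the two densities of the observation, and let $N$ be standard normal. The Bayes risk is the expected posterior variance,
$$\int\frac{2f_+f_-}{f_++f_-}=e^{-a/2}\,E\frac1{\cosh(\sqrt a\,N)}\ge\frac{e^{-a/2}}{\sqrt{1+a}},$$
where we used $\cosh u\le e^{u^2/2}$. On $[0,1]$ we have $e^a\le1+a+\frac34a^2$. Hence
$$(1+a)e^a\le1+2a+\tfrac74a^2+\tfrac34a^3\le\big(1+\tfrac32a\big)^2,$$
and the Bayes risk is again at least $1/(1+3a/2)$. □
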